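\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Alg}{\mathfrak{A}}
\newcommand{\Bel}{\mathit{Bel}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bl}{\boldsymbol{\lambda}}

\title{Coherent beliefs from repeated bets: A short proof of the
equivalence of five notions of coherence in Dempster-Shafer theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

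\begin{document}
\maketitle

\begin{abstract}
Petturiti and Vantaggi proved that five notions of coherence agree for a
belief assessment on an arbitrary family of events: three consistency
conditions, a betting condition and a quadratic penalty condition. We prove
their theorem, in the same generality, by one cycle of five short implications.
Two rest on the inclusion-exclusion formula and three on the expansion of a
square. The only further tool is the compactness of a product of unit intervals.
No representation, separation or projection theorem is needed. We also give a
direct proof of their extension of the penalty condition to continuous,
possibly unbounded, strictly proper scoring rules.

\medskip
\noindent{\bf Keywords:} Coherence $\cdot$ Belief function $\cdot$ Dutch book
$\cdot$ Proper scoring rule
\end{abstract}

\section{Introduction}
In de~Finetti's theory \cite{definetti}, numbers attached to an unstructured
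family of events can be tested in three equivalent ways. One can ask that they
extend to a finitely additive probability, that no finite combination of bets at
those prices loses surely, or that no rival evaluation surely receives a smaller
quadratic penalty.

The same tests make sense for the belief functions of Dempster and Shafer
\cite{dempster,shafer} if, following Jaffray \cite{jaffray}, the outcome that is
eventually observed is a non-empty event instead of a single state. In finite
settings, betting characterizations appear in \cite{jaffray,paris,regoli}, and
the quadratic penalty is studied in \cite{cfh,williams}. Petturiti and Vantaggi
\cite[Theorem~1]{pv} proved that five notions of coherence coincide with no
restriction on the set of states or on the family of events.

Their proof consists of four separate equivalences. Besides Tychonoff's theorem,
it calls on four results: the representation theorem of Gilboa and Schmeidler
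\cite[Theorem~A]{gs}, the description of belief functions on a finite algebra by
non-negative M\"obius inverses, Farkas' lemma, and the projection inequality for
Bregman divergences \cite[Proposition~3]{predd}. The other routes we know also go
through convexity. Williams \cite{williams}, building on Paris \cite{paris},
obtains both finite criteria from the separating hyperplane theorem. One can also
reduce the problem to de~Finetti's theorem, whose usual proofs use a theorem of
the alternative or a separation theorem \cite{gilio,heath,mundici}. In either
case the link with complete monotonicity must be supplied separately.

Here we keep Tychonoff's theorem and cite nothing else. The main step is to use
the betting condition repeatedly. At each round we stake against the errors
accumulated so far, and coherence supplies an outcome at which this bet does not
lose. On $n$ events, the relative frequencies after $k$ rounds are then within
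$\sqrt{n/k}$ of the assessment. This takes the place of Farkas' lemma. Compactness
is applied to these frequencies, and not to belief functions, so it yields the
representing measure directly and the theorem of Gilboa and Schmeidler is not
needed. Finally, with the penalty condition placed just before the betting
condition in the cycle, a rival assessment can be read off the stakes of a Dutch
book, with no projection.

The statements are those of \cite{pv}, and our contribution is the proof. Its
ingredients have a history. The estimate for repeated bets is the one behind
Blackwell's approachability theorem \cite{blackwell} and Novikoff's perceptron
bound \cite{novikoff}. Closely related constructions are herding
\cite{gelfand,welling} and the game-theoretic weak law of large numbers
\cite{sv}. We have not seen it used to prove a coherence theorem. The link between
stakes and rival forecasts goes back to de~Finetti \cite[Chapter~3]{definetti}
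(see also \cite{lindley,ssk09,ssk14,williams}), and the inclusion-exclusion
argument is essentially Shafer's \cite[Chapter~2]{shafer}.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:coherence} states
the five notions and proves their equivalence. Section~\ref{sec:scoring}, which is
not needed for that proof, treats continuous strictly proper scoring rules.

\section{Preliminaries}
\label{sec:prelim}
Let $\A$ be an algebra of subsets of a non-empty set $\Omega$. For $f:\A\to\RR$
and $A_1,\ldots,A_k\in\A$, put
$$
\Delta_f(A_1,\ldots,A_k)=f\Big(\bigcup_{j=1}^k A_j\Big)
-\sum_{\emptyset\neq I\subseteq\{1,\ldots,k\}}(-1)^{|I|+1}
f\Big(\bigcap_{j\in I}A_j\Big).
$$
A function $f:\A\to[0,1]$ is a {\it belief function} if $f(\emptyset)=0$,
$f(\Omega)=1$, and $\Delta_f(A_1,\ldots,A_k)\ge0$ for all $k\ge2$ and all
$A_1,\ldots,A_k\in\A$.

Write $\U=\A\setminus\{\emptyset\}$ and
$\tilde A=\{B\in\U: B\subseteq A\}$ for $A\in\A$, so that
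$\tilde\emptyset=\emptyset$ and $\tilde\Omega=\U$. Let $\Alg$ be the algebra of
subsets of $\U$ generated by the sets $\tilde A$. The number
$$
u_B(A)=\min_{\omega\in B}\mathbf{1}_A(\omega)
$$
is $1$ if $B\subseteq A$ and $0$ otherwise. As a function of $B$, it is the
indicator of $\tilde A$.

Let $\nu:\Alg\to\RR$ be finitely additive, not necessarily positive, and let
$f(A)=\nu(\tilde A)$. The map $A\mapsto\tilde A$ preserves finite intersections
and inclusions. By the inclusion-exclusion formula, the alternating sum above is
therefore $\nu(\bigcup_j\tilde A_j)$, and
\begin{equation}
\label{eq:ie}
\Delta_f(A_1,\ldots,A_k)=\nu\Big(\tilde A\setminus\bigcup_{j=1}^k\tilde A_j\Big),
\qquad\text{where }A=\bigcup_{j=1}^kA_j.
\end{equation}

We use Tychonoff's theorem in the following form: for every set $X$, the space
$[0,1]^X$ is compact in the product topology. The finitely additive probabilities
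on $\Alg$ form a closed subset of $[0,1]^{\Alg}$, since they are defined by linear
equations with at most three coordinates each. Hence they form a compact space.

\section{Notions of coherence and their equivalence}
\label{sec:coherence}
Let $\E$ be any non-empty family of subsets of $\Omega$. Any function
$\Bel:\E\to[0,1]$ is called a {\it belief assessment}. For non-empty
$\G\subseteq\E$, let $\A_\G$ be the algebra generated by $\G$, and let $\U_\G$ and
$\Alg_\G$ be built from $\A_\G$ as in Section~\ref{sec:prelim}.

If $\F=\{E_1,\ldots,E_n\}\subseteq\E$, with $n\ge1$, then $\U_\F$ is a finite
non-empty subset of $\U_\E$. For $B\in\U_\F$ we set
$$
\bd=(\Bel(E_i))_{i=1}^n,\qquad \be_B=(u_B(E_i))_{i=1}^n,\qquad \bv_B=\be_B-\bd.
$$
When $B$ is observed, bets with stakes $\bl\in\RR^n$ give the {\it gain}
$\bl\cdot\bv_B$, and the assessment receives the {\it penalty}
$\|\bv_B\|^2\le n$, the norm being Euclidean. The two quantities are related by
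\begin{equation}
\label{eq:sq}
\|\bv_B+\bl\|^2=\|\bv_B\|^2+2\,\bl\cdot\bv_B+\|\bl\|^2.
\end{equation}

The following are Definitions~1--5 of \cite{pv}, in vector notation. The first two
concern the whole family $\E$.

\begin{definition}
$\Bel$ is {\bf coherent-1} if it is the restriction to $\E$ of a belief function
on $\A_\E$.
\end{definition}

\begin{definition}
$\Bel$ is {\bf coherent-2} if some finitely additive probability $\mu$ on
$\Alg_\E$ satisfies $\Bel(E)=\int_{\U_\E}u_B(E)\,\mu(\mathrm{d}B)$, that is,
$\Bel(E)=\mu(\tilde E)$, for all $E\in\E$.
\end{definition}

The other three test finite subfamilies by a linear system, by bets and by
penalties.

\begin{definition}
$\Bel$ is {\bf coherent-3} if, for each $\F=\{E_1,\ldots,E_n\}\subseteq\E$, there
are numbers $x_B\ge0$, $B\in\U_\F$, with $\sum_Bx_B=1$ and $\sum_Bx_B\be_B=\bd$.
\end{definition}

\begin{definition}
$\Bel$ is {\bf coherent-4} if, for each $\F=\{E_1,\ldots,E_n\}\subseteq\E$ and
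each $\bl\in\RR^n$, there is $B\in\U_\F$ with $\bl\cdot\bv_B\ge0$.
\end{definition}

\begin{definition}
$\Bel$ is {\bf coherent-5} if, for each $\F=\{E_1,\ldots,E_n\}\subseteq\E$, no
$\bd^*\in[0,1]^n$ other than $\bd$ satisfies
$\|\be_B-\bd^*\|^2<\|\be_B-\bd\|^2$ for all $B\in\U_\F$.
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{pv}}]
\label{th:main}
Let $\Omega$ be a non-empty set, $\E$ a non-empty family of its subsets, and
$\Bel:\E\to[0,1]$. Each of the following conditions implies the others:
\begin{description}
\item[\it (i)] $\Bel$ is coherent-1;
\item[\it (ii)] $\Bel$ is coherent-2;
\item[\it (iii)] $\Bel$ is coherent-3;
\item[\it (iv)] $\Bel$ is coherent-4;
\item[\it (v)] $\Bel$ is coherent-5.
\end{description}
\end{theorem}

\begin{proof}
{\it (i)} $\Longrightarrow$ {\it (iii)}
Fix $\F$ and work in the finite algebra $\A_\F$. Let $f$ be the restriction to
$\A_\F$ of a belief function extending $\Bel$. By recursion on inclusion, define
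$$
x_B=f(B)-\sum_{D\in\U_\F,\ D\subsetneq B}x_D\qquad(B\in\U_\F),
$$
and put $\nu(\HH)=\sum_{B\in\HH}x_B$. Then $f(A)=\nu(\tilde A)$ for all
$A\in\A_\F$. Taking $A=\Omega$ and $A=E_i$ gives the required equations. If no
member of $\U_\F$ is strictly contained in $B$, then $x_B=f(B)\ge0$. Otherwise
list all such members as $A_1,\ldots,A_k$. Since $B\setminus A_1$ is among them,
$k\ge2$ and their union is $B$. Moreover,
$\tilde B\setminus\bigcup_j\tilde A_j=\{B\}$, so \eqref{eq:ie} gives
$x_B=\Delta_f(A_1,\ldots,A_k)\ge0$.

\medskip
{\it (iii)} $\Longrightarrow$ {\it (v)}
Take $\bl=\bd-\bd^*$ in \eqref{eq:sq} and average with the weights $x_B$. Since
$\sum_Bx_B\bv_B=\mathbf{0}$, we obtain
$$
\sum_Bx_B\|\be_B-\bd^*\|^2=\sum_Bx_B\|\be_B-\bd\|^2+\|\bd-\bd^*\|^2.
$$
So $\bd^*$ cannot have a smaller penalty than $\bd$ at every $B$.

\medskip
{\it (v)} $\Longrightarrow$ {\it (iv)}
Suppose that $\bl\cdot\bv_B<0$ for all $B$ in the finite set $\U_\F$. Multiplying
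$\bl$ by a small positive number, we may assume that
$2\,\bl\cdot\bv_B+\|\bl\|^2<0$ for all $B$. Let $\bd^*$ be obtained from
$\bd-\bl$ by replacing negative coordinates with $0$ and coordinates above $1$
with $1$. As $\be_B\in\{0,1\}^n$, this does not increase the distance to $\be_B$.
By \eqref{eq:sq},
$$
\|\be_B-\bd^*\|^2\le\|\bv_B+\bl\|^2<\|\bv_B\|^2=\|\be_B-\bd\|^2
\qquad\text{for all }B\in\U_\F.
$$
In particular $\bd^*\neq\bd$, and {\it (v)} fails.

\medskip
{\it (iv)} $\Longrightarrow$ {\it (ii)}
Fix $\F=\{E_1,\ldots,E_n\}\subseteq\E$ and put $\bz_0=\mathbf{0}$. Given
$\bz_{k-1}$, apply {\it (iv)} with stakes $-\bz_{k-1}$ to get $B_k\in\U_\F$ with
$\bz_{k-1}\cdot\bv_{B_k}\le0$, and put $\bz_k=\bz_{k-1}+\bv_{B_k}$. By
\eqref{eq:sq}, $\|\bz_k\|^2\le\|\bz_{k-1}\|^2+n$, and so $\|\bz_k\|^2\le kn$. The
relative frequency
$$
\mu_k(\HH)=\frac{|\{j\in\{1,\ldots,k\}: B_j\in\HH\}|}{k}\qquad(\HH\in\Alg_\E)
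$$
is a finitely additive probability on $\Alg_\E$, and
$\mu_k(\tilde E_i)-\Bel(E_i)$ is the $i$th coordinate of $\bz_k/k$. Hence
\begin{equation}
\label{eq:rate}
|\mu_k(\tilde E_i)-\Bel(E_i)|\le\sqrt{n/k}\qquad(i=1,\ldots,n).
\end{equation}
In the compact space of finitely additive probabilities on $\Alg_\E$, consider the
closed sets
$$
\{\mu:|\mu(\tilde E)-\Bel(E)|\le\varepsilon\}\qquad(E\in\E,\ \varepsilon>0).
$$
Since $\F$ and $k$ are arbitrary in \eqref{eq:rate}, any finitely many of them
have a common point. Therefore all of them have a common point $\mu$, and
$\mu(\tilde E)=\Bel(E)$ for all $E\in\E$.

\medskip
{\it (ii)} $\Longrightarrow$ {\it (i)}
The function $f(A)=\mu(\tilde A)$ maps $\A_\E$ to $[0,1]$, extends $\Bel$, and has
$f(\emptyset)=0$ and $f(\Omega)=1$. Since $\mu\ge0$, \eqref{eq:ie} shows that it
is a belief function.
\end{proof}

From now on, an assessment satisfying these conditions is called {\it coherent}.
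When $\E$ is an algebra, the implication from {\it (i)} to {\it (ii)} says that
every belief function has the form $A\mapsto\mu(\tilde A)$. Thus the existence of
the representation of \cite{gs} for belief functions (see also \cite{shafer79}) is
a consequence of the proof.

\begin{example}
Let $\Omega=\{1,2,3\}$, $E_1=\{1,2\}$, $E_2=\{2,3\}$ and $E_3=\{2\}$. For
$\bd=(\frac23,\frac13,\frac13)$, the repeated bets allow the outcomes
$B_1=\{2\}$, $B_2=\Omega$, $B_3=\{1,2\}$, with
$$
\bz_1=\left(\tfrac13,\tfrac23,\tfrac23\right),\qquad
\bz_2=\left(-\tfrac13,\tfrac13,\tfrac13\right),\qquad \bz_3=\mathbf{0}.
$$
So mass $\frac13$ on each of these three events defines a belief function
extending the assessment.

For $\bd=(\frac14,1,\frac12)$, considered in \cite[Example~1]{pv}, take
$\bl=(-\frac18,0,\frac18)$. Since $E_3\subseteq E_1$, every gain is at most
$-\frac1{32}$, while $\|\bl\|^2=\frac1{32}$. By \eqref{eq:sq}, the assessment
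$\bd-\bl=(\frac38,1,\frac38)$ lowers every penalty by at least $\frac1{32}$.
\hfill$\blacklozenge$
\end{example}

\section{Proper scoring rules}
\label{sec:scoring}
The passage from stakes to a rival assessment also works for other penalties.
Given $s:\{0,1\}\times[0,1]\to[0,+\infty]$, write
$s(p,x)=p\,s(1,x)+(1-p)\,s(0,x)$ for $p\in[0,1]$, with $0\cdot\infty=0$. As in
\cite{pv,predd}, we call $s$ a {\it proper scoring rule} if $s(0,\cdot)$ and
$s(1,\cdot)$ are continuous as maps into $[0,+\infty]$ and $s(p,p)<s(p,x)$
whenever $x\neq p$. For $\F=\{E_1,\ldots,E_n\}$, the penalty of $\bq\in[0,1]^n$ at
$B\in\U_\F$ is now
$$
L_B(\bq)=\sum_{i=1}^ns(u_B(E_i),q_i)\in[0,+\infty].
$$

\begin{definition}
$\Bel$ is {\bf coherent-5($s$)} if, for each $\F=\{E_1,\ldots,E_n\}\subseteq\E$,
no $\bd^*\in[0,1]^n$ other than $\bd$ satisfies $L_B(\bd^*)<L_B(\bd)$ for all
$B\in\U_\F$.
\end{definition}

In \cite{pv} the next result is deduced from the main theorem of \cite{predd},
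which is proved with Bregman projections and, for unbounded rules, an induction on
$n$. We use instead a small perturbation, in the spirit of Lindley
\cite{lindley}. Inequality \eqref{eq:score} below is a variant of
\cite[equation~(5)]{ssk14}, and the final move away from the boundary has a
counterpart in \cite{predd}.

\begin{theorem}[{\cite[Theorem~2(i)]{pv}}]
\label{th:score}
Let $s$ be a proper scoring rule in the above sense (continuous and strictly
proper, possibly unbounded). Then $\Bel:\E\to[0,1]$ is coherent if and only if it
is coherent-5($s$).
\end{theorem}

\begin{proof}
Strict properness makes $s(p,p)$ finite for every $p$, so among the values of $s$
on $\{0,1\}\times[0,1]$ only $s(1,0)$ and $s(0,1)$ can be infinite.

If $\Bel$ is coherent, the weights of coherence-3 give, for every $\bd^*$,
$$
\sum_Bx_BL_B(\bd^*)=\sum_{i=1}^ns(d_i,d_i^*)\ge\sum_{i=1}^ns(d_i,d_i)
=\sum_Bx_BL_B(\bd).
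$$
The right side is finite, so $L_B(\bd^*)<L_B(\bd)$ cannot hold for all $B$.

For the converse, let $J\supseteq(0,1)$ be the interval on which
$\psi(x)=s(1,x)-s(0,x)$ is finite. For $x\in J$ and $a,q\in[0,1]$ we have
$s(a,x)=s(q,x)+\psi(x)(a-q)$. Since $s(q,q)\le s(q,p)$, it follows that
\begin{equation}
\label{eq:score}
s(a,q)-s(a,p)\le(\psi(q)-\psi(p))(a-q)\qquad(p,q\in J,\ a\in[0,1]).
\end{equation}
For $a=p\neq q$ the left side is positive. So the continuous function $\psi$ is
strictly decreasing on $J$, and has a continuous inverse on the interval
$\psi(J)$.

Suppose that $\Bel$ is not coherent. By Theorem~\ref{th:main} there are $\F$ and
$\bl$ with $\bl\cdot\bv_B<0$ for all $B\in\U_\F$. Let
$\W=\{B\in\U_\F:L_B(\bd)<\infty\}$. Discard each index $i$ for which
$$
d_i\notin J,\qquad\text{or}\qquad d_i=0\text{ and }\lambda_i>0,
\qquad\text{or}\qquad d_i=1\text{ and }\lambda_i<0,
$$
and let $I$ be the set of remaining indices. At $B\in\W$, a discarded index
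contributes a non-negative term to the gain: in the first case, finiteness of
$L_B(\bd)$ forces $u_B(E_i)=d_i$. Hence
$\sum_{i\in I}\lambda_i(u_B(E_i)-d_i)<0$ for all $B\in\W$.

For small $t>0$, put $q_i=\psi^{-1}(\psi(d_i)+t\lambda_i)$ if $i\in I$, and
$q_i=d_i$ otherwise. The choice of $I$ makes this well defined, and $\bq\to\bd$ as
$t\to0$. By \eqref{eq:score}, for $t$ small enough,
$$
L_B(\bq)-L_B(\bd)\le t\sum_{i\in I}\lambda_i(u_B(E_i)-q_i)<0
\qquad\text{for all }B\in\W.
$$
Fix such a $t$. By continuity, any $\bd^*\in(0,1)^n$ close enough to $\bq$
satisfies $L_B(\bd^*)<L_B(\bd)$ for all $B\in\W$. For $B\notin\W$ we have
$L_B(\bd^*)<\infty=L_B(\bd)$. So $\Bel$ is not coherent-5($s$).
\end{proof}

For a fixed $\F$, the same reasoning applies with any non-empty
$\V\subseteq\U_\F$ in place of $\U_\F$. Only the appeal to
Theorem~\ref{th:main} has to be replaced. If no gain is negative throughout $\V$,
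then the repeated bets can be run inside $\V$. By \eqref{eq:rate}, any limit point
of the frequency vectors of $B_1,\ldots,B_k$ in $[0,1]^{\V}$ solves the linear
system of coherence-3 with unknowns indexed by $\V$. Thus this system is solvable
exactly when no $\bd^*$ lowers the penalty throughout $\V$. Taking for $\V$ the
set of atoms of $\A_\F$, or a maximal chain in $\U_\F$, gives the corresponding
equivalences for probability and necessity assessments in
\cite[Theorem~2(ii),(iii)]{pv}.

\section{Conclusions}
The equivalence theorem of Petturiti and Vantaggi, for arbitrary $\Omega$ and
$\E$, follows from the identities \eqref{eq:ie} and \eqref{eq:sq} and one use of
compactness. The representing measure is obtained from the relative frequencies of
outcomes that the betting condition itself supplies.

The rival assessment built from a Dutch book need not be coherent. The penalty
conditions do not ask for this, which is why the proofs can do without
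projections. For the separate task of finding a closest coherent correction, the
projections described in \cite{pv} remain the appropriate tool.

\end{document}
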